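# Penalized drift estimation for a continuously observed multidimensional diffusion without recurrence assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a diffusion in $\mathbb R^d$, of which one path is observed on $[0,t]$. We estimate its drift on a cube $K$ by a penalized minimum contrast method. The quantitative assumptions on the coefficients concern only a neighbourhood of $K$, so that $X$ may be positive recurrent, null recurrent or transient. For an arbitrary finite collection of linear spaces of dimensions $D_m$, we prove a non-asymptotic oracle inequality with leading constant one and a variance term of order $D_m/t$. We also determine the minimax risk over Besov balls of smoothness $\alpha$, whatever the dynamics outside $K$. It is of order $v(t)^{d/(2\alpha+d)}/t$, where $v(t)$ measures the expected time spent in $K$. The estimator attains it without knowing $\alpha$ or $v(t)$.

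**Mathematics Subject Classification.** 60J55, 60J60, 62G05, 62M05.

**Keywords and phrases.** Diffusion process, model selection, oracle inequality, null recurrence, occupation time, minimax rate.

## 1. Introduction

Consider a diffusion in $\mathbb R^d$,
$$dX_s=b(X_s)\,ds+\sigma(X_s)\,dW_s,\qquad X_0=x,$$
observed continuously on $[0,t]$. We wish to estimate $b_K=b1_K$, where $K=[0,1]^d$, without knowing its smoothness. The risk of an estimator $\hat b$ is
$$\mathbb E_x\|\hat b-b_K\|_t^2,\qquad\text{where}\quad \|h\|_t^2=\frac1t\int_0^t|h(X_s)|^2ds .$$

For $d=1$, Löcherbach, Loukianova and Loukianov [18] treat this problem by model selection, following Comte *et al.* [11]. Their main result, Theorem 2.6 of [18], bounds the risk for $t\ge t_0$ by
$$3\kappa\inf_m\Big(\|b_m-b_K\|^2+\chi\sigma_1^2\frac{D_m}t\Big)+\frac Ct.\tag{1.1}$$
Here $b_m$ is the projection of $b_K$ on a space of dimension $D_m$, $\sigma_1$ bounds $|\sigma|$, $\chi$ is a numerical constant, and $\kappa$ is such that $\mathbb E_x\|h\|_t^2\le\kappa\|h\|^2$ on $L^2(K)$. They use neither stationarity nor exponential mixing, but they require $yb(y)\le-\gamma$ for large $|y|$, with $2\gamma>31\sigma_1^2$. Their spaces must satisfy a sup-norm inequality and lie in a common space which has a localized basis and dimension at most $t$.

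Most other work on global adaptive estimation also concerns ergodic processes. See Dalalyan [13] and Comte and Genon-Catalot [10] for $d=1$, and Schmisser [24] and Aeckerle-Willems and Strauch [2] for mixing diffusions in higher dimension. Nickl and Ray [22] study penalized least squares for periodic drifts. Outside the ergodic case, pointwise adaptive estimators for $d=1$ are due to Spokoiny [26] and Delattre *et al.* [14]. Asymptotic results for kernel estimators of recurrent diffusions are given by Loukianova and Loukianov [19], Löcherbach and Loukianova [17] and Bandi and Moloche [6]. Nembé [21] gives an oracle inequality without ergodicity, for countable families and a Rényi loss on path space. We know of no oracle inequality with variance term $D_m/t$ for general non-ergodic multidimensional diffusions.

We improve (1.1) in three respects. First, the dimension $d$ is arbitrary and no recurrence is assumed. The constants depend only on bounds for the coefficients near $K$. Second, the approximation spaces are arbitrary, and the factor 3 in front of the bias becomes 1. Third, we prove a matching lower bound for each dynamics outside $K$. The price is a modification of the least squares estimator, whose tuning uses the local bounds on the coefficients.

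The proof in [18] shows that the empirical and theoretical norms are equivalent with high probability, which fails in our setting. Nor can one rely on martingale structure alone, since vector self-normalized martingales admit no nontrivial general scale-invariant bound [8]. We use two other ingredients. The contrast charges the part of a function exceeding the bound on $|b|$ against Lebesgue measure, so that only a one-sided comparison of norms, for bounded functions, is needed. And the time spent in $K$ is of a deterministic order of magnitude, uniformly in $t$ and in the dynamics (Theorem 3.3). This is a non-asymptotic version of the deterministic equivalents known for recurrent processes [9, 17, 19]. The two are combined by the method of mixtures, as in [1]. The use of Gaussian smoothing to bound quadratic forms from below comes from [4, 23], and the replacement of mixing by a one-sided condition from [25].

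Section 2 contains the assumptions, the estimator and the main results. Section 3 gives the estimates on occupation times, and Section 4 proves the main results. The Appendix proves a lemma on transition probabilities.

## 2. Framework, assumptions and main results

### 2.1. Assumptions on the diffusion

Let $W$ be a $d$-dimensional Brownian motion, let $b:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times d}$, and put $a=\sigma\sigma^*$. The process $X$ solves
$$dX_s=b(X_s)\,ds+\sigma(X_s)\,dW_s,\qquad X_0=x.\tag{2.1}$$

**Assumption 2.1.** *The coefficients are Borel and locally bounded. For every $x$, (2.1) has a non-exploding weak solution, unique in law.*

The laws $\mathbb P_x$ then form a strong Markov family on path space [27, Chaps. 6 and 10]. We denote the filtration by $(\mathcal F_s)$ and the shifts by $\theta_s$. Fix $\delta\in(0,1]$, as small as one likes, and put $K_r=[-r\delta,1+r\delta]^d$, so that $K_0=K$.

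**Assumption 2.2.** *There are known positive constants $b_0,\sigma_0,\sigma_1,a_1$ and $\eta\in(0,1)$ such that, for all $y,z\in K_3$,*
$$|b(y)|\le b_0,\qquad \sigma_0^2I\le a(y)\le\sigma_1^2I,\qquad |a(y)-a(z)|\le a_1|y-z|^\eta .$$

Unless otherwise stated, $c$ and $C$ denote positive constants depending only on
$$\Theta=(d,\delta,b_0,\sigma_0,\sigma_1,a_1,\eta).$$
Let $|B|$ be the Lebesgue measure of a Borel set $B$. Lemma 3.1 provides $p_0\in(0,1]$, depending only on $\Theta$, for which in particular
$$\mathbb P_z(X_1\in B)\ge p_0|B|,\qquad z\in K,\ B\subset K.\tag{2.2}$$

The amount of information on $b_K$ is described by
$$L_t=\int_0^t1_K(X_s)\,ds,\qquad v(t)=1+\sup_{z\in\mathbb R^d}\mathbb E_zL_t .$$
If $X$ has an invariant probability charging $K$, then $v(t)\asymp t$. If $\sigma=I$ and $b=0$ outside $K$, Proposition 3.5 shows that $v(t)$ has the same order as for Brownian motion: $\sqrt t$ for $d=1$, $\log t$ for $d=2$, and $1$ for $d\ge3$.

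Every diffusion considered in [18] satisfies our assumptions for some $\Theta$. The example $b(y)=-\gamma y/(1+y^2)$, $\sigma=1$, treated there for $\gamma>31/2$, is now covered for all real $\gamma$.

### 2.2. Construction of the estimator

Throughout, $t\ge2$ unless otherwise stated. Let $\|\cdot\|$ be the norm of $L^2(K,dx)$. Functions on $K$ are extended by zero. Let $\{\mathcal S_m,\ m\in\mathcal M_t\}$ be linear subspaces of $L^2(K,dx;\mathbb R^d)$, with dimensions $D_m$ and weights $\ell_m$, and let $\mathcal S_t$ be their sum. Put
$$V(h)=\int_1^t|h(X_s)|^2ds .$$
This is almost surely finite by Proposition 3.2. The first unit of time is left out because, for $d\ge2$, the Green function is singular at the starting point. We fix Borel versions of a basis of $\mathcal S_t$ and define all stochastic integrals on $\mathcal S_t$ by linearity. Let $V_m$ be the matrix of the quadratic form $V$ in an orthonormal basis of $\mathcal S_m$.

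Put $N=L_{t-1}$ and $A_t=\{N\ge1\}$. Let $n=2^{\lfloor\log_2N\rfloor}$ on $A_t$ and $n=0$ on $A_t^c$. Choose
$$0<\varepsilon\le\varepsilon_0:=\frac{p_0}{8(1+b_0^2/\sigma_1^2)},\qquad\text{and set}\quad\lambda=\varepsilon n .$$
For $u\in\mathbb R^d$ let $q(u)=(|u|-b_0)_+^2$. On $A_t$, the contrast and the penalty are
$$\Gamma(h)=\int_1^t\Big(|h|^2-\frac12q(h)\Big)(X_s)\,ds-2\int_1^t\langle h(X_s),dX_s\rangle+\lambda\int_Kq(h(y))\,dy,\tag{2.3}$$
$$\operatorname{pen}(m)=96\sigma_1^2\Big[\log\det\Big(9I+\frac2\lambda V_m\Big)+2\ell_m\Big].\tag{2.4}$$
For $|h|\le b_0$, (2.3) is the usual least squares contrast. Write
$$\Delta(g,h)=\tfrac12\Gamma(g)+\tfrac12\Gamma(h)-\Gamma\big(\tfrac{g+h}2\big).$$
We minimize twice over the pairs $(m,g)$ with $m\in\mathcal M_t$ and $g\in\mathcal S_m$:
$$\begin{aligned}(m_1,g_1)&\in\arg\min\big[\Gamma(g)+\operatorname{pen}(m)\big],\\ (m_2,g_2)&\in\arg\min\big[\Gamma(g)-\Delta(g_1,g)+\operatorname{pen}(m)\big].\end{aligned}\tag{2.5}$$
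Let $\Pi$ be the projection of $\mathbb R^d$ on the ball $\{|u|\le b_0\}$. The estimator is
$$\hat b=\Pi\Big(\frac{g_1+g_2}2\Big)\ \text{ on }A_t,\qquad \hat b=0\ \text{ on }A_t^c .$$
The second step in (2.5) adapts the greedy $Q$-aggregation of Dai *et al.* [12]; see also the star and midpoint estimators of [3, 16]. The term $-q/2$ in (2.3) is related to the matching losses of [5].

**Remark 2.3.** The function $q$ is convex. Huber's function $H(u)=|u|^2-q(u)$ is convex and $2b_0$-Lipschitz. Since $|u|^2-q(u)/2=(|u|^2+H(u))/2$, the contrast is convex. It is coercive on $A_t$, because $\int_Kq(h)\ge\|h\|^2/2-b_0^2$. The same holds for
$$g\mapsto\Gamma(g)-\Delta(g_1,g)=\tfrac12\Gamma(g)+\Gamma\big(\tfrac{g_1+g}2\big)-\tfrac12\Gamma(g_1).$$
Hence the minima in (2.5) are attained. To obtain a measurable choice, we take the first minimizing index in a fixed order, and the minimizer of least norm in that space.

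### 2.3. Assumptions on the linear subspaces

We only need the usual summability of the weights [7].

**Assumption 2.4.** *The set $\mathcal M_t$ is finite, $1\le D_m<\infty$ for all $m$, and $\sum_{m\in\mathcal M_t}e^{-\ell_m}\le1$.*

The functions in $\mathcal S_m$ may be unbounded. No constant below depends on the number of spaces or on their dimensions.

### 2.4. Examples of approximation spaces

For integers $0\le r,k\le t$ and $m=(r,k)$, let $\mathcal S_m$ consist of the vector fields which are polynomial, of degree at most $r$ in each variable, on each dyadic subcube of $K$ of side $2^{-k}$. Then $D_m=d(r+1)^d2^{kd}$, and we take $\ell_m=r+k+2$. For $r=\lfloor\alpha\rfloor$ one has the classical estimate [15]
$$\inf_{f\in\mathcal S_m}\|f-h\|\le C(\alpha,d)\,2^{-k\alpha}\|h\|_{B^\alpha_{2,\infty}(K)}.\tag{2.6}$$

Trigonometric spaces, which are excluded in [18], are also admissible. So are the spans of the nonempty subsets $m$ of any dictionary of $p$ nonzero functions, with $\ell_m=\log\binom p{|m|}+|m|$.

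### 2.5. Main results

Let $b_m$ be the $L^2(K,dx)$-projection of $b_K$ on $\mathcal S_m$.

**Theorem 2.5.** *Under Assumptions 2.1, 2.2 and 2.4, for all $x\in\mathbb R^d$, $t\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$\mathbb E_x\|\hat b-b_K\|_t^2\le\min_{m\in\mathcal M_t}\Big\{\inf_{f\in\mathcal S_m}\mathbb E_x\|f-b_K\|_t^2+\frac{96\sigma_1^2}t\Big(D_m\log\frac C\varepsilon+2\ell_m\Big)\Big\}+\frac Ct.\tag{2.7}$$
*Moreover, for $\varepsilon=\varepsilon_0$,*
$$t\,\mathbb E_x\|\hat b-b_K\|_t^2+\mathbb E_x\big[(1+L_t)\|\hat b-b_K\|^2\big]\le C\min_{m\in\mathcal M_t}\big\{v(t)\|b_m-b_K\|^2+D_m+\ell_m\big\}.\tag{2.8}$$
*The constants $C$ depend only on $\Theta$.*

A collection consisting of one space, with $\ell_m=0$, gives the non-adaptive bound. In the setting of [18] one has $\sum_me^{-D_m}\le C'$ for some $C'\ge1$, so we may take $\ell_m=D_m+\log C'$. With $\varepsilon=\varepsilon_0$, (2.7) then bounds the risk by
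$$\min_m\Big(\kappa\|b_m-b_K\|^2+C\frac{D_m}t\Big)+\frac{C(1+\log C')}t .$$
This has the form (1.1), with $\kappa$ in place of $3\kappa$ in front of the bias. We claim no improvement of the constant in front of $D_m/t$. Note that taking $\varepsilon$ too small has only a logarithmic effect on (2.7).

We now fix $\sigma$ and the drift outside $K$. Let $\mathcal B$ be the set of Borel drifts $b'$ with $b'=b$ outside $K$ and $|b'|\le b_0$ on $K$. By Girsanov's theorem, they all satisfy Assumptions 2.1 and 2.2. Let
$$\Sigma(\alpha,R)=\{b'\in\mathcal B:\ \|b'_K\|_{B^\alpha_{2,\infty}(K)}\le R\}.$$

**Theorem 2.6.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $\hat b$ be built on the piecewise polynomials of Section 2.4, with $\varepsilon=\varepsilon_0$. For all $\alpha,R>0$ there are $c,C>0$, depending only on $(\Theta,\alpha,R)$, such that for all $x\in K$ and $t\ge2$,*
$$c\,\frac{v(t)^{\frac d{2\alpha+d}}}t\le\inf_{\tilde b}\sup_{b'\in\Sigma(\alpha,R)}\mathbb E^{b'}_x\|\tilde b-b'_K\|_t^2\le\sup_{b'\in\Sigma(\alpha,R)}\mathbb E^{b'}_x\|\hat b-b'_K\|_t^2\le C\,\frac{v(t)^{\frac d{2\alpha+d}}}t .$$
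*The infimum is over all estimators, including those which use $\alpha$, $R$, $\sigma$ and the drift outside $K$.*

The rate is the product of $v(t)/t$, the order of the fraction of time spent in $K$, and of the usual nonparametric rate for $v(t)$ observations. It equals $t^{-2\alpha/(2\alpha+d)}$ when $v(t)\asymp t$. When $v$ is bounded, no estimator improves on the order $1/t$ achieved by the zero function.

## 3. Probabilistic tools and auxiliary results

Assumptions 2.1 and 2.2 are in force. Let $T_r=\inf\{s\ge0:X_s\in K_r\}$, and let $\tau_r$ be the exit time from the interior of $K_r$.

### 3.1. Probabilistic tools

The following consequences of Gaussian heat kernel bounds are proved in the Appendix.

**Lemma 3.1.**

1. *There is $p_0=p_0(\Theta)\in(0,1]$ such that $\mathbb P_z(X_s\in B,\ s<\tau_3)\ge p_0|B|$ for $z\in K_2$, $B\subset K_2$ and $1\le s\le2$.*
2. *For $B\subset K$ we have $\mathbb P_z(X_s\in B)\le C|B|$ if $z\in K_1$ and $s=1$, and also if $z\in\partial K_1$ and $0\le s\le1$.*
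3. *Let $\tau$ be the exit time from an open ball of centre $z$ and radius $r$ contained in $K_2$. For $0<s\le1$ and every Borel set $B$,*
$$\mathbb P_z(\tau\le s)\le Cs/r^2,\qquad \mathbb P_z(X_s\in B,\ s<\tau)\le Cs^{-d/2}|B\cap K_2| .$$

We first compare the occupation measure with Lebesgue measure.

**Proposition 3.2.** *Let $F\ge0$ be a Borel function vanishing outside $K$. For $z\in\mathbb R^d$ and $t\ge1$,*
$$p_0\,\mathbb E_zL_{t-1}\int_KF\le\mathbb E_z\int_1^tF(X_s)\,ds\le Cv(t)\int_KF,\tag{3.1}$$
$$\mathbb E_z\exp\Big(p_0L_{t-1}\int_K(1-e^{-F})-\int_1^tF(X_s)\,ds\Big)\le1.\tag{3.2}$$

*Proof.* The middle term of (3.1) equals $\int_0^{t-1}\mathbb E_z[\mathbb E_{X_s}F(X_1)]\,ds$, so the lower bound follows from (2.2). The strong Markov property at $T_1$ and parts 2 and 1 of Lemma 3.1 give, for every $y$,
$$\mathbb E_yF(X_1)\le C\,\mathbb P_y(T_1\le1)\int_KF,\qquad \mathbb E_yL_3\ge p_0\,\mathbb P_y(T_1\le1).$$
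Thus $\mathbb E_yF(X_1)\le C\,\mathbb E_yL_3\int_KF$. The upper bound follows, since
$$\int_0^{t-1}\mathbb E_z(L_{s+3}-L_s)\,ds\le3\,\mathbb E_zL_{t+2}\le6v(t).$$

Put $c_F=p_0\int_K(1-e^{-F})$. By (2.2), for every $y$,
$$\mathbb E_ye^{-F(X_1)}\le1-c_F1_K(y)\le e^{-c_F1_K(y)}.$$
For $r\in[0,1)$, let
$$\Xi_r=\sum_{i\ge0:\ r+i\le t-1}\big[c_F1_K(X_{r+i})-F(X_{r+i+1})\big].$$
Successive conditioning gives $\mathbb E_ze^{\Xi_r}\le1$. The exponent in (3.2) is $\int_0^1\Xi_r\,dr$, and Jensen's inequality concludes. □

The next result takes the place of the ergodic theorem.

**Theorem 3.3** (deviation inequality)**.** *For $z\in K_1$, $t\ge0$ and $0<u\le1$,*
$$\mathbb P_z\big(1+L_t\le u\,v(t)\big)\le Cu^{2/(d+2)}.\tag{3.3}$$
*Consequently $\mathbb E_z\big|\log\big((1+L_t)/v(t)\big)\big|\le C$.*

*Proof.* For $k\ge0$ let $G(k)=\int_{K_2}\mathbb P_y(L_t\le k)\,dy$. Since $L_t\le1+L_t\circ\theta_1$, Lemma 3.1(1) gives
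$$\mathbb P_y(L_t\le k+1)\ge p_0G(k),\qquad y\in K .$$
The strong Markov property at $T_0$ extends this to all $y\in\mathbb R^d$. As in Khas'minskii's lemma, we restart the process each time $L$ reaches a multiple of $k+1$. This gives
$$\mathbb P_y\big(L_t>i(k+1)\big)\le(1-p_0G(k))^i,\qquad i\ge0 .$$
Summing over $i$, we get $p_0G(k)(v(t)-1)\le k+1$. As $p_0G(k)\le1$, it follows that
$$G(k)\le\frac{k+2}{p_0v(t)} .$$

Now take $k=uv(t)$. If $k<1$, the event in (3.3) is empty. Otherwise $G(k)\le3u/p_0$. For $0<s\le1$ we have $L_t\circ\theta_s\le L_t+1$. Hence Lemma 3.1(3), with radius $\delta$, yields
$$\mathbb P_z(1+L_t\le k)\le\mathbb E_z\big[\mathbb P_{X_s}(L_t\le k)\big]\le Cs^{-d/2}G(k)+Cs .$$
The choice $s=u^{2/(d+2)}$ proves (3.3). This bounds the mean of the negative part of the logarithm. The positive part is controlled by $\mathbb E_z(1+L_t)\le v(t)$. □

### 3.2. Auxiliary results

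To allow an arbitrary starting point, we condition on the arrival in $K_1$. Put
$$T=T_1\wedge t,\qquad\mathcal G=\mathcal F_T,\qquad\bar v=v(t-T).$$
The path does not meet $K$ before $T$.

**Proposition 3.4.** *For all $x\in\mathbb R^d$ and $m\in\mathcal M_t$,*
$$\mathbb E_x\big[1_{A_t}|\log(n/\bar v)|\big]\le C,\qquad \mathbb E_x\big[1_{A_t}\operatorname{pen}(m)\big]\le96\sigma_1^2\Big(D_m\log\frac C\varepsilon+2\ell_m\Big).$$

*Proof.* On $A_t$ we have $X_T\in K_1$ and
$$n\le1+L_t\le2+N\le6n.\tag{3.4}$$
The first bound follows from Theorem 3.3, applied after time $T$.

Next, $\mathbb E_x[V(h)\mid\mathcal G]\le C\bar v\|h\|^2$ for every $h$. If $x\in K_1$, this is (3.1). Otherwise, $V(h)=0$ on $\{T=t\}$, and $X_T\in\partial K_1$ on $\{T<t\}$. On the latter event we use Lemma 3.1(2) up to time $T+1$ and (3.1) afterwards.

Thus $U=\operatorname{tr}V_m/(D_m\bar v)$ satisfies $\mathbb E_xU\le C$. By concavity of the logarithm, on $A_t$,
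$$\frac1{D_m}\log\det\Big(9I+\frac2\lambda V_m\Big)\le\log\Big(9+\frac{2U\bar v}{\varepsilon n}\Big)\le\log\Big(9+\frac{2U}\varepsilon\Big)+\Big|\log\frac n{\bar v}\Big| .$$
Jensen's inequality and the first bound give the second one. □

The following proposition is needed only for Theorem 2.6. It shows that the order of $v(t)$ does not depend on the function being estimated.

**Proposition 3.5.** *Let $b'\in\mathcal B$, and let $v'$ be the function $v$ associated with $b'$. Then $c\,v(t)\le v'(t)\le Cv(t)$ for all $t\ge1$.*

*Proof.* Let $\zeta$ be an independent exponential time with mean $t$, and put
$$\varphi(y)=\mathbb P_y(T_0>\zeta)=\mathbb E_y(1-e^{-T_0/t}),\qquad J=\frac1t+\int_{K_2}\varphi .$$
The law of the process up to $T_0$ is the same for all drifts in $\mathcal B$, and hence so is $J$. It therefore suffices to prove $c\le Jv(t)\le C$. We shall use
$$e^{-1}\mathbb E_zL_t\le\mathbb E_zL_\zeta\le\sum_{i\ge0}e^{-i}v(t)\le2v(t).\tag{3.5}$$

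*Upper bound.* For $z\in K$ we have $\mathbb P_z(L_\zeta\le1)\ge\mathbb E_z\varphi(X_1)\ge p_0\int_{K_2}\varphi$. The restarting argument in the proof of Theorem 3.3 gives $p_0\,\mathbb E_zL_\zeta\int_{K_2}\varphi\le1$ for all $z$. Together with (3.5), $\varphi\le1$ and $v(t)\le2t$, this yields $Jv(t)\le C$.

*A mean value inequality.* For $z\in K_2$ let $r(z)=\operatorname{dist}(z,\partial K_2)$, and let $S=\sup_{K_2}r^d\varphi<\infty$. Fix $z$ with $r(z)>0$. Let $\tau$ be the exit time from the ball of centre $z$ and radius $r(z)/2$. On the closure of this ball, $\varphi\le2^dr(z)^{-d}S$. Take $s=c_1r(z)^2$, with $c_1$ so small that $s\le1$ for all such $z$. Since $T_0\le s+T_0\circ\theta_{s\wedge\tau}$, Lemma 3.1(3) gives
$$\varphi(z)\le\frac st+\mathbb E_z\varphi(X_{s\wedge\tau})\le\frac1t+Cs^{-d/2}\int_{K_2}\varphi+Cc_1r(z)^{-d}S,$$
with $C$ independent of $c_1$. Choose $c_1$ such that $Cc_1\le1/2$, multiply by $r(z)^d$ and take the supremum. We obtain $S\le CJ+S/2$. Since $r\ge\delta$ on $K_1$, it follows that $\sup_{K_1}\varphi\le CJ$.

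*Lower bound.* Let $z\in K$ and $\rho=\tau_1+T_0\circ\theta_{\tau_1}$. By Lemma 3.1(1), $\mathbb P_y(\tau_1\le1)\ge p_0|K_2\setminus K_1|$ for $y\in K_1$, so that $\mathbb E_z\tau_1\le C$. Therefore
$$\mathbb P_z(\rho\ge\zeta)\le t^{-1}\mathbb E_z\tau_1+\sup_{K_1}\varphi\le CJ .$$
Lemma 3.1(1), applied with $\delta/3$ in place of $\delta$, gives
$$\mathbb E_zL_{\rho\wedge\zeta}\ge\int_1^2e^{-s/t}\,\mathbb P_z(X_s\in K,\ s<\tau_1)\,ds\ge c .$$
By the strong Markov property at $\rho$, the finite number $G_*=\inf_{z\in K}\mathbb E_zL_\zeta$ satisfies $G_*\ge c+(1-CJ)G_*$. Thus $JG_*\ge c/C$, and (3.5) concludes. □

## 4. Proofs of the main results

### 4.1. Proof of Theorem 2.5

For $w\in\mathcal S_t$ put
$$M(w)=\int_1^t\langle w(X_s),\,dX_s-b(X_s)\,ds\rangle,\qquad\Psi(w)=V(w)+2\lambda\big\|(|w|-8b_0)_+\big\|^2 .$$
The following lemma controls the noise on all the spaces at once.

**Lemma 4.1.** *Fix $f\in\mathcal S_t$. There is a random variable $\xi\ge0$ with $\mathbb E_x\xi\le C$ such that, almost surely on $A_t$, for all $m\in\mathcal M_t$ and all $w\in\mathcal S_m-f$,*
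$$M(w)-\frac1{48}\Psi(w)+\frac\lambda{96}\|w\|^2\le\frac12\operatorname{pen}(m)+\xi .\tag{4.1}$$

*Proof.* Put $\beta=1/(48\cdot96\,\sigma_1^2)$ and
$$Q(w)=\big\||w|\wedge8b_0\big\|^2,\qquad\Phi(w)=48M(w)-V(w)+4\lambda Q(w).$$

*Step 1: a fixed function.* The variable $M(w)$ is the terminal value of a continuous martingale which vanishes up to time $T$ and has bracket at most $\sigma_1^2V(w)$. Since $(96\beta)^2\sigma_1^2/2=\beta$, the exponential supermartingale gives
$$\mathbb E_x\big[e^{\beta(96M(w)-V(w))}\mid\mathcal G\big]\le1 .$$
From $1-e^{-y}\ge y/(1+y)$ and $64\beta b_0^2\le b_0^2/\sigma_1^2$ we get
$$p_0N\int_K\big(1-e^{-\beta|w|^2}\big)\ge\frac{p_0n\beta}{1+b_0^2/\sigma_1^2}\,Q(w)\ge8\beta\lambda Q(w).$$
On $\{T<t-1\}$, apply (3.2) after time $T$, with horizon $t-T$ and $F=\beta|w|^2$, and use $V(w)\ge\int_{T+1}^t|w(X_s)|^2ds$. On $\{T\ge t-1\}$ we have $\lambda=0$. In both cases,
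$$\mathbb E_x\big[e^{\beta(8\lambda Q(w)-V(w))}\mid\mathcal G\big]\le1 .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_x\big[e^{\beta\Phi(w)}\mid\mathcal G\big]\le1.\tag{4.2}$$

*Step 2: mixtures.* Let $f_m$ be the orthogonal projection of $f$ on $\mathcal S_m$. On $A_t$ define
$$Z_m=\Big(\frac{\beta\lambda}{2\pi}\Big)^{D_m/2}\int_{\mathcal S_m}\exp\Big(\beta\Phi(g-f)-\frac{\beta\lambda}2\|g-f_m\|^2\Big)dg,\qquad Z=\sum_me^{-\ell_m}Z_m ,$$
where $dg$ is Lebesgue measure on the Euclidean space $\mathcal S_m$. On $\{n=2^j\}$, $Z_m$ is the integral of $e^{\beta\Phi(g-f)}$ against a deterministic Gaussian probability. By (4.2) and Assumption 2.4,
$$\mathbb E_x\big[Z1_{\{n=2^j\}}\mid\mathcal G\big]\le1,\qquad j\ge0 .$$
Let $\varrho=\min(n/\bar v,\bar v/n)$ on $A_t$. As $\bar v$ is $\mathcal G$-measurable,
$$\mathbb E_x[\varrho Z1_{A_t}\mid\mathcal G]\le\sum_{j\ge0}\min(2^j/\bar v,\ \bar v/2^j)\le4 .$$
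Moreover $\log(1+Z)\le\log(1+\varrho Z)+|\log(n/\bar v)|$. By Proposition 3.4, the variable
$$\xi=96\sigma_1^2\,1_{A_t}\log(1+Z)$$
satisfies $\mathbb E_x\xi\le C$.

*Step 3: a lower bound for $Z_m$.* We argue pathwise on $A_t$. Let $g\in\mathcal S_m$ and $w=g-f$. Then $\|g-f_m\|\le\|w\|$. For $h\in\mathcal S_m$, the pointwise inequality $|w|\wedge8b_0\le(|w+h|\wedge8b_0)+|h|$ gives $Q(w+h)\ge Q(w)/2-\|h\|^2$. Hence
$$\Phi(w+h)-\frac\lambda2\|g+h-f_m\|^2\ge\Phi_0(w)+l(h)-V(h)-\frac{9\lambda}2\|h\|^2,$$
where $l$ is a linear form on $\mathcal S_m$ and
$$\Phi_0(w)=48M(w)-V(w)+2\lambda Q(w)-\frac\lambda2\|w\|^2 .$$
Multiply by $\beta$, exponentiate and integrate over $h$. By the symmetry $h\mapsto-h$, dropping $l$ can only decrease the Gaussian integral. We obtain
$$Z_m\ge e^{\beta\Phi_0(w)}\det\Big(9I+\frac2\lambda V_m\Big)^{-1/2}.$$
Since $Z_m\le e^{\ell_m}Z$ and $1/(48\beta)=96\sigma_1^2$, this gives $\Phi_0(w)/48\le\operatorname{pen}(m)/2+\xi$.

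Finally, $\|w\|^2\le2Q(w)+2\|(|w|-8b_0)_+\|^2$. Therefore
$$\Phi_0(w)\ge48M(w)-\Psi(w)+\frac\lambda2\|w\|^2,$$
and (4.1) follows. □

We turn to the theorem. Fix $m\in\mathcal M_t$ and $f\in\mathcal S_m$. Define
$$\Lambda(h)=\int_1^t\Big(|h-b_K|^2-\frac12q(h)\Big)(X_s)\,ds+\lambda\int_Kq(h),$$
so that $\Gamma(h)=\Lambda(h)-V(b_K)-2M(h)$.

*Comparison of $\Lambda$ with the loss.* If $|u'|\le b_0$, the projection on a convex set satisfies
$$|u-u'|^2\ge|\Pi u-u'|^2+|u-\Pi u|^2=|\Pi u-u'|^2+q(u).$$
Consequently, for every $h$,
$$\Lambda(h)\ge V(\Pi h-b_K)\ge0.\tag{4.3}$$
On the other hand $\lambda\le p_0N/2$. The lower bound in (3.1), with $F=q(f)$, thus shows that
$$\mathbb E_x\Lambda(f)\le\mathbb E_xV(f-b_K).\tag{4.4}$$

*Convexity of the contrast.* Let $u,u'\in\mathbb R^d$ and $r=|u-u'|$. Since $q=|\cdot|^2-H$ is convex and $H$ is $2b_0$-Lipschitz,
$$\frac{q(u)+q(u')}2-q\Big(\frac{u+u'}2\Big)\ge\Big(\frac{r^2}4-b_0r\Big)_+\ge\frac14(r-4b_0)_+^2 .$$
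The corresponding difference for $(|\cdot|^2+H)/2$ is at least $r^2/8$. Hence
$$\Delta(g,h)\ge\frac18\Big[V(g-h)+2\lambda\big\|(|g-h|-4b_0)_+\big\|^2\Big].$$
On $A_t$ put $w_i=g_i-f$ and $\bar g=(g_1+g_2)/2$. Pointwise,
$$|w_2|\le|w_1|+|g_2-g_1|,\qquad(|w_2|-8b_0)_+\le(|w_1|-4b_0)_++(|g_2-g_1|-4b_0)_+ .$$
It follows that $\Psi(w_1)\le8\Delta(g_1,f)$ and $\Psi(w_2)\le16\Delta(g_1,f)+16\Delta(g_1,g_2)$. Thus
$$\frac12\big[\Delta(g_1,f)+\Delta(g_1,g_2)\big]\ge\frac1{48}\big[\Psi(w_1)+\Psi(w_2)\big].\tag{4.5}$$

*The basic inequality.* By (2.5),
$$\begin{aligned}\Gamma(g_1)+\operatorname{pen}(m_1)&\le\Gamma(f)+\operatorname{pen}(m),\\ \Gamma(g_2)-\Delta(g_1,g_2)+\operatorname{pen}(m_2)&\le\Gamma(f)-\Delta(g_1,f)+\operatorname{pen}(m).\end{aligned}$$
Average these inequalities, and use $(\Gamma(g_1)+\Gamma(g_2))/2=\Gamma(\bar g)+\Delta(g_1,g_2)$ and (4.5). Since $2M(\bar g-f)=M(w_1)+M(w_2)$, we find
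$$\Lambda(\bar g)\le\Lambda(f)+\operatorname{pen}(m)+\sum_{i=1}^2\Big[M(w_i)-\frac1{48}\Psi(w_i)-\frac12\operatorname{pen}(m_i)\Big].$$
Apply Lemma 4.1, (4.3) and $\|w_1\|^2+\|w_2\|^2\ge2\|\bar g-f\|^2$. On $A_t$,
$$V(\hat b-b_K)+\frac\lambda{48}\|\bar g-f\|^2\le\Lambda(f)+\operatorname{pen}(m)+2\xi .$$
As $\Lambda(f)\ge0$ on the whole space, (4.4) and Proposition 3.4 give
$$\mathbb E_x\Big[1_{A_t}\Big(V(\hat b-b_K)+\frac\lambda{48}\|\bar g-f\|^2\Big)\Big]\le\mathbb E_xV(f-b_K)+96\sigma_1^2\Big(D_m\log\frac C\varepsilon+2\ell_m\Big)+C.\tag{4.6}$$

*Conclusion.* On $A_t$, the interval $[0,1]$ contributes at most $4b_0^2$ to $t\|\hat b-b_K\|_t^2$. On $A_t^c$ we have $\hat b=0$ and $L_t\le2$. Hence
$$t\|\hat b-b_K\|_t^2\le1_{A_t}V(\hat b-b_K)+4b_0^2 .$$
Since $V(f-b_K)\le t\|f-b_K\|_t^2$, inequality (2.7) follows from (4.6).

For (2.8), take $f=b_m$ and $\varepsilon=\varepsilon_0$. By (3.1), the right side of (4.6) is at most $C(v(t)\|b_m-b_K\|^2+D_m+\ell_m)$. This bounds the first term of (2.8). On $A_t$, (3.4) and the fact that $\Pi$ is a contraction give
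$$(1+L_t)\|\hat b-b_K\|^2\le\frac{12\lambda}{\varepsilon_0}\|\bar g-b_m\|^2+2(1+L_t)\|b_m-b_K\|^2 .$$
On $A_t^c$ the left side is at most $3b_0^2$. Taking expectations and using (4.6) again bounds the second term. □

### 4.2. Proof of Theorem 2.6

Constants may now depend on $\alpha$ and $R$. Write $v=v(t)$. By Proposition 3.5, the corresponding quantity for any drift in $\mathcal B$ lies between $cv$ and $Cv$.

*Upper bound.* If $t<\alpha$, the risk is at most $4b_0^2\le C/t$. Otherwise take $r=\lfloor\alpha\rfloor$ and $k=\lfloor(\log_2v)/(2\alpha+d)\rfloor$. Both are at most $t$, since $v\le1+t$. By (2.8) and (2.6), the risk on $\Sigma(\alpha,R)$ is at most
$$\frac Ct\big(v2^{-2k\alpha}+2^{kd}+k\big)\le\frac Ct\,v^{d/(2\alpha+d)} .$$

*Lower bound.* We use a Bayesian form of Assouad's method, which accommodates the random loss. Let $\psi\neq0$ be a smooth vector field with compact support in $(0,1)^d$ and $|\psi|\le1\wedge b_0$. For an integer $k\ge1$, indices $j\in\{0,\dots,k-1\}^d$ and signs $\omega=(\omega_j)$, put
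$$\psi_j(y)=k^{-\alpha}\psi(ky-j),\qquad b^\omega=b1_{K^c}+\sum_j\omega_j\psi_j .$$
The $\psi_j$ have disjoint supports, and their derivatives of order $i$ are $O(k^{i-\alpha})$. The sums $\sum_j\omega_j\psi_j$ are therefore bounded in $B^\alpha_{\infty,\infty}(K)\subset B^\alpha_{2,\infty}(K)$, uniformly in $k$ and $\omega$. After multiplying $\psi$ by a small constant, all the $b^\omega$ belong to $\Sigma(\alpha,R)$.

Let $\mathbb P^\omega$ be the law of the process with drift $b^\omega$, started at $x$, and put
$$U_j=\int_0^t|\psi_j(X_s)|^2ds,\qquad I_j=\int_0^t\langle a^{-1}\psi_j,\psi_j\rangle(X_s)\,ds,\qquad Y_j=\int_0^t\langle(a^{-1}\psi_j)(X_s),dX_s\rangle .$$
By Girsanov's theorem, the density of $\mathbb P^\omega$ on $\mathcal F_t$ with respect to the law with drift $b1_{K^c}$ is $\prod_j\exp(\omega_jY_j-I_j/2)$. Under the uniform prior on $\omega$, the posterior variance of $\omega_j$ is thus $\cosh^{-2}Y_j$. At a point $y$ in the support of $\psi_j$, every estimator has posterior mean squared error at least $|\psi_j(y)|^2\cosh^{-2}Y_j$. Integrating along the path, we obtain for every $\tilde b$
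$$\max_\omega\,t\,\mathbb E^\omega\|\tilde b-b^\omega_K\|_t^2\ge k^d\min_{\omega,j}\mathbb E^\omega\big[U_j\cosh^{-2}Y_j\big].\tag{4.7}$$

We now choose $k$. By Theorem 3.3 and $N\ge L_t-1$, there are $c_1,v_0>0$ such that, when $v\ge v_0$, the event $\{N\ge c_1v\}$ has probability at least $3/4$ for every drift in $\mathcal B$. Put $C_1=6/(p_0c_1)$. If $v\ge\max(v_0,C_1/\|\psi\|^2)$, let $k$ be the largest integer such that
$$v\|\psi_j\|^2=vk^{-2\alpha-d}\|\psi\|^2\ge C_1 .$$
Otherwise let $k=1$. In both cases $v\|\psi_j\|^2\le C$, and hence $k^d\ge cv^{d/(2\alpha+d)}$.

We claim that
$$\mathbb E^\omega(U_j\wedge1)\ge c,\qquad\mathbb E^\omega|Y_j|\le C.\tag{4.8}$$
In the first case, apply (3.2) with $F=|\psi_j|^2\le1$, for which $1-e^{-F}\ge F/2$. On the event $\{N\ge c_1v,\ U_j<1\}$ the exponent is at least $2$, so this event has probability at most $e^{-2}<1/4$. Therefore $\mathbb P^\omega(U_j\ge1)\ge1/2$. In the second case, $U_j\wedge1\ge\int_1^2|\psi(X_s)|^2ds$, whose mean is at least $p_0\|\psi\|^2$ by Lemma 3.1(1). This proves the first part of (4.8).

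Under $\mathbb P^\omega$, $Y_j-\omega_jI_j$ is the terminal value of a martingale with bracket $I_j\le U_j/\sigma_0^2$. By (3.1), $\mathbb E^\omega U_j\le1+Cv\|\psi_j\|^2\le C$. This proves the second part.

For every $y>0$, (4.8) and Markov's inequality give
$$\mathbb E^\omega\big[U_j\cosh^{-2}Y_j\big]\ge\frac{\mathbb E^\omega(U_j\wedge1)-\mathbb P^\omega(|Y_j|>y)}{\cosh^2y}\ge\frac{c-C/y}{\cosh^2y}.$$
Taking $y=2C/c$ and returning to (4.7) proves the lower bound. □

## A. Appendix

We prove Lemma 3.1. Let $\bar b=b1_{K_3}$, and let $\bar a$ be the composition of $a$ with the projection on $K_3$. Then $\bar b$ is bounded, and $\bar a^{1/2}$ is bounded, uniformly elliptic and Hölder continuous on $\mathbb R^d$. By Menozzi *et al.* [20, Thm. 1.2(i)], the unique weak solution with these coefficients has a transition density $\bar p$ satisfying
$$C_0^{-1}s^{-d/2}e^{-C_0|y-z|^2/s}\le\bar p_s(z,y)\le C_0s^{-d/2}e^{-|y-z|^2/(C_0s)},\qquad0<s\le1,\tag{A.1}$$
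with $C_0=C_0(\Theta)$. In [20] the Gaussian kernels are centred on the flow of the mollified drift. Here this flow moves points by at most $b_0s$, which only changes $C_0$.

By localization of the martingale problem [27, Sect. 10.1], this solution and $X$ have the same law up to $\tau_3$. By (A.1), there is $C_2=C_2(\Theta)$ such that
$$\bar p_s(z,y)\le C_2\qquad\text{for }0<s\le1,\ |y-z|\ge\delta.\tag{A.2}$$

*Part 3.* The second bound follows from (A.1). The first follows from
$$r^2\,\mathbb P_z(\tau\le s)\le\mathbb E_z|X_{s\wedge\tau}-z|^2\le2b_0^2s^2+2d\sigma_1^2s .$$

*Part 1.* Let $z\in K_2$, $B\subset K_2$ and $0<s\le1$. The strong Markov property at $\tau_3$ and (A.2) give
$$\mathbb P_z(X_s\in B,\ s<\tau_3)\ge\int_B\big(\bar p_s(z,y)-C_2\big)\,dy .$$
Choose an integer $k\ge2$, depending only on $\Theta$, such that
$$C_0^{-1}e^{-C_0}(k/2)^{d/2}\ge C_2+1,\qquad\operatorname{diam}(K_2)/k\le k^{-1/2}/3 .$$
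For $s\in[1,2]$ and $z\in K_2$, the transition kernel at time $s/k$ of the process killed at $\tau_3$ then dominates
$$1_{\{y\in K_2,\ |y-z|\le k^{-1/2}\}}\,dy .$$
Iterate this kernel $k$ times. Given $z,y\in K_2$, restrict the $i$-th intermediate point to the ball of centre $z+i(y-z)/k$ and radius $k^{-1/2}/3$. Consecutive points are then at distance at most $k^{-1/2}$, and each ball meets the cube $K_2$ in a set of volume at least $c$. The iterated kernel thus has density at least $c^{k-1}$ on $K_2\times K_2$, which proves Part 1.

*Part 2.* Put $\rho_0=0$. Let $\rho_{i+1}$ be the first entrance into $K_1$ after the first exit from the interior of $K_3$ following $\rho_i$. If $X_s\in K$, there is an $i$ such that $\rho_i\le s$ and the path stays in the interior of $K_3$ during $[\rho_i,s]$. For $i\ge1$, the point $X_{\rho_i}$ lies on $\partial K_1$, at distance at least $\delta$ from $K$. By (A.2), for $0<s\le1$ and $B\subset K$,
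$$\mathbb P_z(X_s\in B)\le\int_B\bar p_s(z,y)\,dy+C_2|B|\sum_{i\ge1}\mathbb P_z(\rho_i\le1).$$
In both cases of the statement the first term is at most $C|B|$, by (A.1) or (A.2); the case $s=0$ is trivial. Part 3, with radius $\delta$, shows that $\sup_{y\in K_1}\mathbb E_ye^{-\tau_3}\le1-c$. Hence
$$\mathbb P_z(\rho_i\le1)\le e\,\mathbb E_ze^{-\rho_i}\le e(1-c)^i,$$
and the sum is at most $C$. □
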